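# A Short Proof of the Misclassification Rate for Simulation-Based Pareto Estimation in the Mating Design Problem

Claude

*Autonomous unpublished manuscript*

When progeny traits are independent and normal, an optimal mating design uses only parent pairs that are non-dominated in mean and variance, provided those pairs tie with no others. Hunter and McClosky (2016) established this reduction and, as their main theorem, found the exponential rate at which the probability of misidentifying the Pareto set decays under a static allocation of the simulation budget. We give a short, self-contained proof of that theorem under the original assumptions. Two set inclusions replace the order statistics, the multivariate large deviations principle, and the constrained minimization problems of the original proof. The inclusions also show that, whenever each pair is sampled at least twice, the misclassification probability is comparable to the largest of an explicit list of products of one-dimensional probabilities. The comparison constants depend only on the number of parent pairs. We include a one-paragraph proof of the Pareto reduction.

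*Key words:* bi-objective ranking and selection, Pareto set, phantom systems, rate of decay, mating design

## 1. Introduction

A plant breeder has room for a limited number of plants each season and must decide in advance which parent pairs will produce them. If the goal is a single outstanding child, a pair can be attractive either because its progeny are good on average or because they vary widely. Both quantities are estimated by simulation, so the breeder also has to decide how to divide the simulation effort among the pairs.

Hunter and McClosky (2016), henceforth HM, address both decisions for normally distributed traits. Their Theorem 1 confines the breeding budget to the mean–variance Pareto set. Their Theorem 3, which we take as the main theorem, gives the rate of decay of the probability that this set is estimated incorrectly. Their sampling algorithm is built on maximizing that rate. Our objective is a simpler proof of Theorem 3. We also prove Theorem 1, and we keep HM's numbers for these two results.

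### 1.1 Problem Statement and Overview of Approach

A Pareto pair is wrongly excluded when one competitor appears better on both objectives. This event involves only two pairs and is easy to analyze. A non-Pareto pair is wrongly included only when it escapes domination by every competitor at once, and here lies the difficulty. HM express wrongful inclusion through *phantom parent pairs*, which sit at the inner corners of the Pareto staircase.

Their proof (Appendices C.2–C.3 of the online supplement) has four stages:

1. It constructs random phantoms from order statistics.
2. It splits the error probability over all possible estimated orderings of the Pareto set.
3. It applies a multivariate large deviations principle to the event that a phantom is dominated *and* the ordering is correct.
4. It analyzes the resulting order-constrained minimization problems through their Karush–Kuhn–Tucker conditions.

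We use none of these stages. We build the phantoms from the true labels and never intersect a phantom event with an ordering event. Whatever the estimated ordering, a wrongly included pair dominates one of these phantoms. Conversely, a dominated phantom forces either a misclassification or one reversed comparison between two Pareto pairs. A union bound in each direction completes the reduction to one-dimensional probabilities.

The phantoms, the use of independence between sample means and variances, and the insight that misordering the Pareto set is at least as rare as wrongful exclusion on the exponential scale all come from HM. Our contribution is the pair of inclusions (1) and (3) below, which allows that insight to be applied directly to probabilities.

The rate-based approach to simulation budgets goes back to Glynn and Juneja (2004), who treat one objective. Hunter and Feldman (2015) and Feldman and Hunter (2018) extend the bi-objective analysis to dependent objectives, and Applegate et al. (2020) consider three or more objectives. For fixed-confidence Pareto identification with Gaussian observations of identity covariance, Crepon et al. (2024) compute a related minimal cost by decomposing the minimization problem into cells. To our knowledge, all of these multi-objective analyses work through constrained minimization, and the argument given here has not appeared. Our argument requires two independently estimated objectives, so it does not replace those extensions.

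### 1.2 Notation and Assumptions

There are $r\ge2$ parent pairs. The trait of a child of pair $i$ has mean $\mu_i$ and variance $\sigma_i^2$. Pair $k\ne i$ *dominates* pair $i$ if $\mu_k\ge\mu_i$ and $\sigma_k^2\ge\sigma_i^2$. The Pareto set $\mathcal P$ consists of the pairs that no other pair dominates, and $p=|\mathcal P|$. Throughout, we work under HM's standing assumption.

**Assumption 1.** *(i) The traits of the children of pair $i$ are independent $N(\mu_i,\sigma_i^2)$ variables, with $0<\sigma_i^2<\infty$; (ii) different pairs yield mutually independent observations; (iii) the points $(\mu_i,\sigma_i^2)$ are distinct; and (iv) a member of $\mathcal P$ shares neither its mean nor its variance with any other pair.*

On finitely many distinct points, domination is a strict partial order. Hence every dominated point is dominated by a non-dominated one. We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $\mathbb I$ for an indicator.

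## 2. The Max Breeding Problem

A mating design assigns $b_i\in\mathbb Z_+$ children to pair $i$, where $\sum_i b_i=b$. Its value is the expected maximum of the $b$ traits. The following proof rests on the familiar monotonicity of Gaussian expected improvement in the mean and standard deviation (Jones et al., 1998).

**Theorem 1** (HM). *Under Assumption 1, for every $b\ge1$, every design of maximal value has $b_j=0$ for all $j\notin\mathcal P$.*

*Proof.* Suppose a design gives a child to $j\notin\mathcal P$. Move that child to some $i\in\mathcal P$ that dominates $j$. By Assumption 1(iv), $\mu_i>\mu_j$ and $\sigma_i>\sigma_j$. If $b=1$, the value rises from $\mu_j$ to $\mu_i$. If $b\ge2$, condition on the maximum $w$ of the other $b-1$ traits. With $t=(w-\mu)/\sigma$,

$$
\frac{\partial}{\partial\mu}E[\max(w,\mu+\sigma Z)]=P\{Z>t\}>0,\qquad
\frac{\partial}{\partial\sigma}E[\max(w,\mu+\sigma Z)]=E[Z\,\mathbb I_{\{Z>t\}}]=\phi(t)>0 .
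$$

The move strictly raises the conditional value for every $w$, so the design was not optimal. $\square$

## 3. The Rate of Decay of the Misclassification Probability

Simulate a nonrandom number $n_i\ge2$ of children from pair $i$, and let $n=\sum_i n_i$. Let $\hat Y_i$ be the sample mean and $\hat\sigma_i^2$ the sample variance, with divisor $n_i$ as in HM. By classical normal sampling theory, these $2r$ estimators are mutually independent, with

$$
\hat Y_i\sim N(\mu_i,\sigma_i^2/n_i),\qquad n_i\hat\sigma_i^2/\sigma_i^2\sim\chi^2_{n_i-1}.
$$

We discard the null event on which two estimators tie. Let $\hat{\mathcal P}$ be the Pareto set of the points $(\hat Y_i,\hat\sigma_i^2)$. The misclassification event is $\mathrm{MC}=\{\hat{\mathcal P}\ne\mathcal P\}$.

### 3.1 Reduction to Pairwise Comparisons

Label the Pareto pairs $1,\dots,p$ so that

$$
\mu_1<\dots<\mu_p,\qquad \sigma_1^2>\dots>\sigma_p^2 .
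$$

Reserve $0$ and $p+1$ as dummy labels, which name no parent pair, and set $\mu_0=\hat Y_0=-\infty$ and $\sigma_{p+1}^2=\hat\sigma_{p+1}^2=0$. Define the comparisons

$$
A_{ik}=\{\hat Y_i\le\hat Y_k\},\qquad B_{ik}=\{\hat\sigma_i^2\le\hat\sigma_k^2\},
$$

and the events

$$
D_{ik}=A_{ik}\cap B_{ik}\quad(i\in\mathcal P,\ k\ne i),\qquad
F_{j\ell}=A_{\ell j}\cap B_{\ell+1,j}\quad(j\notin\mathcal P,\ 0\le\ell\le p).
$$

On $D_{ik}$, pair $k$ appears to dominate the Pareto pair $i$. On $F_{j\ell}$, pair $j$ appears to dominate the phantom $(\hat Y_\ell,\hat\sigma^2_{\ell+1})$. Every $A$ event is independent of every $B$ event, and $A_{0j}$ and $B_{p+1,j}$ always occur.

We first record that a comparison that agrees with the true parameters is never rare.

**Lemma 1.** *There is an absolute constant $c\in(0,1/4]$ such that, for distinct parent pairs $i$ and $k$, $P\{A_{ik}\}\ge c$ if $\mu_i\le\mu_k$, and $P\{B_{ik}\}\ge c$ if $\sigma_i^2\le\sigma_k^2$.*

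*Proof.* For $m\ge2$, the numbers $P\{\chi^2_{m-1}\le m\}$ and $P\{\chi^2_{m-1}\ge m\}$ are positive, and they tend to $1/2$ by the central limit theorem. They therefore have a common lower bound $\sqrt c\in(0,1/2]$. If $\sigma_i^2\le\sigma_k^2$, then $P\{B_{ik}\}\ge P\{\hat\sigma_i^2\le\sigma_i^2\}P\{\hat\sigma_k^2\ge\sigma_k^2\}\ge c$. If $\mu_i\le\mu_k$, then $P\{A_{ik}\}\ge1/2$ by normal symmetry. $\square$

A phantom event need not be a misclassification, as the following example shows.

**Example 1.** Let $p=2$ and $r=3$, and let pairs $1$, $2$, and $j$ have estimates $(3,2)$, $(1,3)$, and $(2,1)$. Then $F_{j2}$ occurs, yet $\hat{\mathcal P}=\mathcal P$. The cause is that the two Pareto pairs are estimated in reverse order.

The next proof shows that such reversals are the only obstruction and that they cost only a constant factor.

**Theorem 2.** *Let $\pi$ be the largest of the probabilities $P\{D_{ik}\}$ and $P\{F_{j\ell}\}$. Under Assumption 1, for all nonrandom sample sizes $n_i\ge2$,*

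$$
\frac cp\,\pi\ \le\ P\{\mathrm{MC}\}\ \le\ 2r^2\pi .
$$

*Proof.* (*Upper bound.*) If some $i\in\mathcal P$ is missing from $\hat{\mathcal P}$, then some $D_{ik}$ occurs. If some $j\notin\mathcal P$ belongs to $\hat{\mathcal P}$, take the largest $\ell\in\{0,\dots,p\}$ with $\hat Y_\ell\le\hat Y_j$. If $\ell<p$, then pair $\ell+1$ beats $j$ in estimated mean without dominating it, so $\hat\sigma^2_{\ell+1}\le\hat\sigma_j^2$. If $\ell=p$, this inequality is automatic. In both cases $F_{j\ell}$ occurs. Hence

$$
\mathrm{MC}\ \subseteq\ \bigcup_{i,k}D_{ik}\ \cup\ \bigcup_{j,\ell}F_{j\ell}. \tag{1}
$$

The union has $p(r-1)+(r-p)(p+1)\le2r^2$ members, which gives the upper bound.

(*Lower bound.*) Each $D_{ik}$ is contained in MC, so it remains to show that $P\{F_{j\ell}\}\le(p/c)P\{\mathrm{MC}\}$. For Pareto labels $i<k$, independence and Lemma 1 give

$$
c\,P\{A_{ki}\}\le P\{D_{ki}\}\le P\{\mathrm{MC}\},\qquad
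c\,P\{B_{ik}\}\le P\{D_{ik}\}\le P\{\mathrm{MC}\}. \tag{2}
$$

Suppose $F_{j\ell}$ occurs and MC does not. Then $j\notin\hat{\mathcal P}$, so some $i\in\hat{\mathcal P}=\mathcal P$ dominates $j$ in the estimates:

$$
\hat Y_i>\hat Y_j\ge\hat Y_\ell,\qquad \hat\sigma_i^2>\hat\sigma_j^2\ge\hat\sigma^2_{\ell+1}.
$$

The first chain rules out $i=\ell$ and the second rules out $i=\ell+1$. Hence

$$
F_{j\ell}\ \subseteq\ \mathrm{MC}\ \cup\bigcup_{1\le i<\ell}A_{\ell i}\ \cup\bigcup_{\ell+1<i\le p}B_{\ell+1,i}. \tag{3}
$$

There are at most $p-1$ comparisons on the right, and by (2) each has probability at most $P\{\mathrm{MC}\}/c$. Thus $P\{F_{j\ell}\}\le(p/c)P\{\mathrm{MC}\}$. $\square$

### 3.2 Rate Function Derivation

Now let $n\to\infty$ with $n_i/n\to\alpha_i$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. This covers any rounding of the sample sizes $n\alpha_i$ to integers of at least two. For $\alpha_i,\alpha_k>0$, HM's pairwise rates are

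$$
G(\alpha_i,\alpha_k)=\frac{(\mu_i-\mu_k)^2}{2(\sigma_i^2/\alpha_i+\sigma_k^2/\alpha_k)},\qquad
H(\alpha_i,\alpha_k)=\frac{\alpha_i}{2}\log\frac{v}{\sigma_k^2}+\frac{\alpha_k}{2}\log\frac{v}{\sigma_i^2},
$$

where

$$
v=\frac{\sigma_i^2/\alpha_i+\sigma_k^2/\alpha_k}{1/\alpha_i+1/\alpha_k}
=\frac{\alpha_k\sigma_i^2+\alpha_i\sigma_k^2}{\alpha_i+\alpha_k}.
$$

Both rates are defined to be zero if $\alpha_i\alpha_k=0$. The formula for $G$ is due to Glynn and Juneja (2004). HM obtain $H$ from the Gärtner–Ellis theorem, whereas we read it off the beta density.

**Proposition 1.** *Under Assumption 1, for distinct parent pairs $i$ and $k$,*

$$
-\lim_{n\to\infty}\frac1n\log P\{A_{ik}\}=G(\alpha_i,\alpha_k)\,\mathbb I_{\{\mu_k<\mu_i\}},\qquad
-\lim_{n\to\infty}\frac1n\log P\{B_{ik}\}=H(\alpha_i,\alpha_k)\,\mathbb I_{\{\sigma_k^2<\sigma_i^2\}}.
$$

*Proof.* When an indicator vanishes, the corresponding limit is zero by Lemma 1. In each case below we therefore assume that the indicator equals one.

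(*Means.*) We have $P\{A_{ik}\}=\Phi(-x_n)$, where $x_n=(\mu_i-\mu_k)/(\sigma_i^2/n_i+\sigma_k^2/n_k)^{1/2}$ satisfies $x_n^2/(2n)\to G(\alpha_i,\alpha_k)$. The claim follows from the normal tail estimate $\log\Phi(-x)=-x^2/2+O(\log(2+x))$ for $x\ge0$.

(*Variances, $\alpha_i\alpha_k>0$.*) Put $w_i=n_i/\sigma_i^2$ and $w_k=n_k/\sigma_k^2$. The variables $w_i\hat\sigma_i^2$ and $w_k\hat\sigma_k^2$ are independent chi-squares. Hence $U=w_i\hat\sigma_i^2/(w_i\hat\sigma_i^2+w_k\hat\sigma_k^2)$ has a beta density, proportional to $f_n(u)=u^{(n_i-3)/2}(1-u)^{(n_k-3)/2}$. Moreover $B_{ik}=\{U\le t_n\}$ with $t_n=w_i/(w_i+w_k)$, so

$$
P\{B_{ik}\}=\frac{\int_0^{t_n}f_n}{\int_0^1 f_n},\qquad
t_n\to t=\frac{\alpha_i\sigma_k^2}{\alpha_i\sigma_k^2+\alpha_k\sigma_i^2}.
$$

Let $f(u)=u^{\alpha_i/2}(1-u)^{\alpha_k/2}$. For each small $\varepsilon>0$ and all large $n$, we have $f^{(1+\varepsilon)n}\le f_n\le f^{(1-\varepsilon)n}$ and $|t_n-t|<\varepsilon$. On a compact interval, the $L^q$ norm of a continuous function tends to its supremum norm as $q\to\infty$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives

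$$
P\{B_{ik}\}^{1/n}\ \to\ \frac{\max_{[0,t]}f}{\max_{[0,1]}f}.
$$

The function $f$ increases up to $u^*=\alpha_i/(\alpha_i+\alpha_k)$ and decreases afterward, and $t<u^*$ because $\sigma_k^2<\sigma_i^2$. The rate is therefore $\log(f(u^*)/f(t))$. This equals $H(\alpha_i,\alpha_k)$, since $u^*/t=v/\sigma_k^2$ and $(1-u^*)/(1-t)=v/\sigma_i^2$.

(*Variances, $\alpha_i\alpha_k=0$.*) Write each chi-square variable as a sum of squared standard normals and bound every summand. With $\sqrt c$ as in the proof of Lemma 1,

$$
\begin{aligned}
P\{B_{ik}\}&\ge P\{\hat\sigma_i^2\le\sigma_k^2\le\hat\sigma_k^2\}\ge\sqrt c\;P\{Z^2\le\sigma_k^2/\sigma_i^2\}^{n_i},\\
P\{B_{ik}\}&\ge P\{\hat\sigma_i^2\le\sigma_i^2\le\hat\sigma_k^2\}\ge\sqrt c\;P\{Z^2\ge2\sigma_i^2/\sigma_k^2\}^{n_k}.
\end{aligned}
$$

One of $n_i$ and $n_k$ is $o(n)$, so the rate is zero. $\square$

The main theorem now follows. In its statement, a term containing a dummy label has a vanishing indicator and is read as zero. A minimum over an empty set is $+\infty$.

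**Theorem 3** (HM). *Under Assumption 1, for nonrandom sample sizes $n_i\ge2$ with $n_i/n\to\alpha_i$,*

$$
\begin{aligned}
-\lim_{n\to\infty}\frac1n\log P\{\mathrm{MC}\}=\min\Big(&\min_{i\in\mathcal P}\ \min_{k\ne i}\ \big(G(\alpha_i,\alpha_k)\,\mathbb I_{\{\mu_k<\mu_i\}}+H(\alpha_i,\alpha_k)\,\mathbb I_{\{\sigma_k^2<\sigma_i^2\}}\big),\\
&\min_{j\notin\mathcal P}\ \min_{0\le\ell\le p}\big(G(\alpha_\ell,\alpha_j)\,\mathbb I_{\{\mu_j<\mu_\ell\}}+H(\alpha_{\ell+1},\alpha_j)\,\mathbb I_{\{\sigma_j^2<\sigma_{\ell+1}^2\}}\big)\Big).
\end{aligned}
$$

*Proof.* By Theorem 2, $\log P\{\mathrm{MC}\}=\log\pi+O(1)$. By independence, $\pi$ is the largest of the finitely many products $P\{A_{ik}\}P\{B_{ik}\}$ and $P\{A_{\ell j}\}P\{B_{\ell+1,j}\}$, indexed as in the statement. A factor with a dummy label equals one, and Proposition 1 gives the rate of every other factor. $\square$

**Remark 1.** Two further results of HM follow quickly, although we needed neither.

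First, the derivations of (1) and (3) are valid for any labeling of $\mathcal P$. When no $D_{ik}$ occurs, relabel $\mathcal P$ by increasing estimated mean. The estimated variances then decrease, so none of the comparisons on the right of (3) occurs. In this case MC occurs exactly when some non-Pareto pair dominates a phantom built from the order statistics. This is HM's Theorem 2.

Second, the number $N$ of misclassified pairs satisfies $P\{\mathrm{MC}\}\le E[N]\le rP\{\mathrm{MC}\}$. Hence $E[N]$ decays at the rate in Theorem 3, which is the conclusion of their Appendix C.4.

## 4. Concluding Remarks

This paper adds to the analysis of HM in two ways. (i) It proves their rate theorem, under the same assumptions and for every allocation vector, from two set inclusions and the tails of the normal and beta distributions. (ii) It shows that the reduction to pairwise comparisons already holds at finite sample sizes, up to factors that do not depend on the means, the variances, or the allocation.

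Apart from the absence of ties, the proof of Theorem 2 uses normality only to obtain Lemma 1 and the independence of the two objectives. That independence is essential to step (2), so dependent objectives require a further argument, such as that of Feldman and Hunter (2018).
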